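\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\title{Optimal rates and efficient estimation for degenerate linear SDEs from partial and discrete observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary Ornstein--Uhlenbeck process which is observed through linear combinations of its coordinates and through a linear SDE driven by it, at $n$ times with step $h\to0$. The noises of the state and of the observation may be singular. Suppose that the model is real analytic and identifiable, and that the observed components are neither linearly dependent nor cointegrated. We prove that the maximum likelihood estimator of a nonconstant analytic function of the parameter is asymptotically normal and efficient, for every true value outside a nowhere dense null set. The sampling condition is $nh^{1+\kappa}\to\infty$, where $\kappa$ is read from a Hamiltonian matrix and vanishes if the spectral density is nonsingular at every frequency. The optimal rate is $\sqrt{nh^{1-q}}$ with a rational number $q\geq0$. Every such $q$ occurs, although there is no measurement error.
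\end{abstract}

\section{Introduction}
Let $W$ be a multidimensional Wiener process, and consider the linear system
\begin{align}
\label{state}&dX_t=-a(\theta)X_tdt+b(\theta)dW_t,\\
\label{obs}&dY_t=c(\theta)X_tdt+\sigma(\theta)dW_t,\qquad Z_t=c_0(\theta)X_t.
\end{align}
The processes $X,Y,Z$ have dimensions $d_1,d_2,d_3$, and one of $Y$ and $Z$ may be absent. The state $X$ is stationary and hidden. We want to estimate $\theta\in\Theta\subset\R^m$ from
\begin{align*}
\xi_j=\begin{pmatrix}Y_{jh}-Y_{(j-1)h}\\ Z_{jh}\end{pmatrix}\qquad(j=1,\dots,n),
\end{align*}
where $h=h_n\to0$ and $t_n=nh\to\infty$.

\citet{Kurisaki} studies this problem when $Z$ is absent and the noises of $X$ and $Y$ are independent and nondegenerate. Under $nh^2\to0$, he constructs quasi-likelihood estimators with the rates $\sqrt n$ and $\sqrt{nh}$. The construction uses the Kalman--Bucy filter, whose gain contains $(\sigma\sigma')^{-1}$. Many linear models are degenerate, however. Continuous-time ARMA processes, integrated processes and linear Langevin systems have fewer noises than states, and their observed coordinates may carry no noise of their own. This article determines the optimal accuracy of estimation without assuming that $bb'$ or $\sigma\sigma'$ is invertible.

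Degeneracy produces new rates. Let $Z$ be the speed of a vessel through the water, $U$ an unobserved smooth current, and $Y$ the position:
\begin{align}
\label{vessel}\begin{aligned}
&dZ_t=-Z_tdt+dW^1_t,&&dY_t=(Z_t+U_t)dt,\\
&dU_t=(\tilde U_t-U_t)dt,&&d\tilde U_t=-\tilde U_tdt+\sqrt\theta\,dW^2_t.
\end{aligned}
\end{align}
Although $Y$ and $Z$ are measured exactly, the optimal rate for $\theta$ is $\sqrt{nh^{1/2}}$. The reason is that the unobserved motion of $Z$ between sampling times hides $U$ like a white noise of intensity $h^2/12$.

This mechanism is general. Up to constant factors in the spectral density, sampling adds a white observation noise with an explicit covariance $\Sigma_h$, whose eigenvalues are of different orders in $h$. For analytic models satisfying the stability, nonredundancy and sampling conditions of Section \ref{sec-main}, we prove the following results.
\begin{itemize}
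\item At every true value, the maximum likelihood estimator satisfies a polynomial type large deviation inequality in the natural statistical distance (Theorem \ref{thm1}).
\item If the model is identifiable and the true value lies outside a nowhere dense null set, the estimator of each coordinate of $\theta$ is asymptotically normal and efficient. Its rate is $\sqrt{nh^{1-q}}$ with a rational $q\geq0$. The likelihood ratio statistic has the usual $\chi^2$ limit, so confidence regions do not require knowledge of the rates (Theorem \ref{thm2}).
\item Every rational $q\geq0$ occurs. When the exponent $\kappa$ in the sampling condition is zero, the order of the information is determined by finitely many frequency bands, which are given by a Newton polygon (Theorem \ref{thm3}).
\end{itemize}

For continuous observation with nondegenerate noise, see \citet{Kutoyants} and \citet{GG}. \citet{SS} treat multivariate state space models at a fixed step. For completely observed hypoelliptic diffusions at high frequency, the further rates $\sqrt{n/h}$ and $\sqrt{n/h^3}$ appear in \citet{GY} and \citet{IBG}. Local asymptotic mixed normality was proved by \citet{GloterGobet} for integrated diffusions, and by \citet{FO} for a class of hypoelliptic diffusions, including some partially observed ones. These works on diffusions allow nonlinear coefficients, but they require a particular block structure, and their rates correspond to integers $q$. Fractional exponents are known in the presence of measurement error \citep{GJ,SSH}. They also describe the closed-loop poles of linear regulators with a vanishing control weight \citep{Kwakernaak}, which is the dual of filtering with small noise. To our knowledge, neither an efficiency theorem for general degenerate partially observed linear systems nor the set of their possible rates was known.

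The main difficulty is that a Taylor expansion in $\theta$ does not work. A second order term in a slowly estimated direction has size $1/t_n$, and this can be far larger than the accuracy in a quickly estimated direction. We therefore expand the likelihood in the spectral density. We then use subanalytic geometry to show that the family of spectral densities is nearly flat at the statistical scale, however small $h$ is compared with $1/t_n$.

Section \ref{sec-main} gives the assumptions and the main results, which are proved in Sections \ref{sec-1}, \ref{sec-2} and \ref{sec-3}. Section \ref{sec-ex} treats (\ref{vessel}) and shows that the exceptional set cannot be dropped.

\section{Notations, assumptions and main results}\label{sec-main}
Let $\Theta\subset\R^m$ be a bounded, open, convex and semialgebraic set, such as a box, and let $\theta^*\in\Theta$ be the true value. We use the following notations.
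\begin{itemize}
\item $d=d_2+d_3\geq1$ is the dimension of the observation.
\item $A'$ is the transpose of a matrix $A$, $A^\dagger$ its conjugate transpose, $|A|$ its Frobenius norm and $|A|_{\op}$ its operator norm. Inequalities between Hermitian matrices are inequalities between quadratic forms.
\item $\partial_u=\sum_iu_i\partial_{\theta_i}$ for $u\in\R^m$.
\item $C$ is a positive constant which may change from line to line. It may depend on the model and on $\theta^*$, but not on $n$, $h$, the frequency or other parameter values. We write $A\asymp B$ for $C^{-1}B\leq A\leq CB$.
\item When the parameter is omitted, it is $\theta^*$, unless stated otherwise.
\end{itemize}

The transfer function from the noise to $(Y,Z)$ is
\begin{align*}
G_\theta(s)=\begin{pmatrix}s^{-1}\{\sigma+c(s+a)^{-1}b\}\\ c_0(s+a)^{-1}b\end{pmatrix}=\tilde c(s+\tilde a)^{-1}\tilde b,
\end{align*}
where all matrices are evaluated at $\theta$ and
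\begin{align*}
\tilde a=\begin{pmatrix}a&O\\-c&O\end{pmatrix},\qquad
\tilde b=\begin{pmatrix}b\\ \sigma\end{pmatrix},\qquad
\tilde c=\begin{pmatrix}O&I\\ c_0&O\end{pmatrix}.
\end{align*}
For large $|s|$ we have $G_\theta(s)=\sum_{j\geq1}G_js^{-j}$ with $G_j=\tilde c(-\tilde a)^{j-1}\tilde b$. We set
\begin{align*}
f_\theta(\omega)=G_\theta(i\omega)G_\theta(i\omega)^\dagger,\qquad
f_{\theta,h}(\omega)=\sum_{k\in\mathbb Z}f_\theta(\omega_k),\qquad \omega_k=\omega+\frac{2\pi k}h.
\end{align*}
Our assumptions on the model are as follows.
\begin{description}
\item[{[A1]}] $a,b,c,c_0$ and $\sigma$ are real analytic on a neighborhood of $\overline\Theta$.
\item[{[A2]}] For every $\theta\in\overline\Theta$, the eigenvalues of $a$ have positive real parts, $\sigma+ca^{-1}b$ has rank $d_2$, and the covariance matrix of $Z_0$ is nonsingular.
\item[{[A3]}] The map $\theta\mapsto f_\theta$ is injective on $\overline\Theta$.
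\end{description}
The rank conditions in [A2] say that no nonzero linear combination of $Y_t-Y_0$ has bounded variance, and that no nonzero linear combination of $Z$ vanishes. They allow $\sigma=O$, and they allow $f_\theta$ to be singular at every frequency. Condition [A3] says that the law of the continuous record determines $\theta$.

To state the sampling condition, define
\begin{align}
\label{def-H}\Sigma_h=\sum_{j=1}^{d_1+1}h^{2j}G_jG_j',\qquad
H_h=\begin{pmatrix}\tilde a'&\tilde c'\Sigma_h^{-1}\tilde c\\ \tilde b\tilde b'&-\tilde a\end{pmatrix}.
\end{align}
Thus $H_h$ is the Hamiltonian matrix of the Riccati equation for observing $(Y,Z)$ in white noise with covariance $\Sigma_h$. By Lemma \ref{alias} below, $\Sigma_h$ is invertible and $H_h$ has no eigenvalue on the imaginary axis for small $h$. A positive semialgebraic function of $h$ is asymptotic to a multiple of a rational power of $h$. Hence there is a rational number $\kappa=\kappa(\theta^*)\geq0$ such that
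\begin{align}
\label{def-kappa}1\wedge\min\{|\mathrm{Re}\,\mu|:\mu\text{ is an eigenvalue of }H_h\}\asymp h^\kappa\qquad(h\to0).
\end{align}
\begin{description}
\item[{[A4]}] $h\to0$ and $t_nh^\kappa\to\infty$ as $n\to\infty$.
\end{description}
Theorem \ref{thm3} shows that $\kappa=0$ if the spectral density of $(\dot Y,Z)$ is nonsingular at every real frequency, as it is in the model of \citet{Kurisaki}. In that case [A4] only requires $h\to0$ and $nh\to\infty$.

Let $\HH_n(\theta)$ be the exact Gaussian log-likelihood of $\xi_1,\dots,\xi_n$, which the discrete Kalman filter evaluates in $O(n)$ operations. Let $\hat\theta_n$ be a measurable maximizer of $\HH_n$ on $\overline\Theta$. We measure the distance from the true value by
\begin{align*}
D_n(\theta)^2=\frac{t_n}{4\pi}\int_{-\pi/h}^{\pi/h}\Tr\left[(f_{\theta^*,h}^{-1}f_{\theta,h}-I)^2\right]d\omega,
\end{align*}
and put $\Theta_n(r)=\{\theta\in\overline\Theta:D_n(\theta)\leq r\}$.

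\begin{theorem}\label{thm1}
Let $\theta^*\in\Theta$, and assume [A1], [A2] and [A4].\\
(1) For every $L>0$ there are $C_L$ and $n_L$ such that
\begin{align*}
P(D_n(\hat\theta_n)\geq r)\leq C_Lr^{-L}\qquad(r\geq1,\ n\geq n_L).
\end{align*}
(2) If $\theta_n\in\overline\Theta$ and $D_n(\theta_n)\to x<\infty$, then $\HH_n(\theta_n)-\HH_n(\theta^*)\xrightarrow{d}N(-x^2/2,x^2)$.
\end{theorem}

So $\hat\theta_n$ stays among the values which no test can separate consistently from $\theta^*$. Next we define the information matrix per unit time $\Gamma_h=\Gamma_h(\theta^*)$ by
\begin{align}
\label{def-Gamma}u'\Gamma_hu=\frac1{4\pi}\int_{-\pi/h}^{\pi/h}\Tr\left[(f_{\theta^*,h}^{-1}\partial_uf_{\theta^*,h})^2\right]d\omega\qquad(u\in\R^m).
\end{align}

\begin{theorem}\label{thm2}
Assume [A1]--[A3], and let $g$ be a real analytic function on a neighborhood of $\overline\Theta$ which is not constant on $\Theta$. There is a closed, nowhere dense set $\mathcal E$ of Lebesgue measure zero, depending only on the model and on $g$, such that the following holds for every $\theta^*\in\Theta\setminus\mathcal E$.\\
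(1) $\Gamma_h$ is invertible for small $h$, and there are $V>0$ and a rational number $q\geq0$ such that
\begin{align*}
v_h:=\nabla g(\theta^*)'\Gamma_h^{-1}\nabla g(\theta^*)\sim Vh^q\qquad(h\to0).
\end{align*}
(2) Under [A4],
\begin{align*}
\sqrt{nh^{1-q}}\,\{g(\hat\theta_n)-g(\theta^*)\}\xrightarrow{d}N(0,V),\qquad
2\{\HH_n(\hat\theta_n)-\HH_n(\theta^*)\}\xrightarrow{d}\chi^2_m.
\end{align*}
If $t_nh^\kappa\geq n^\epsilon$ for some $\epsilon>0$ and all large $n$, then all moments converge in the first limit.\\
(3) Assume [A4], and let $w:\R\to[0,\infty)$ be even, continuous and nondecreasing on $[0,\infty)$. Every sequence of estimators $\tilde g_n$ satisfies
\begin{align*}
\lim_{r\to\infty}\liminf_{n\to\infty}\sup_{\theta\in\Theta_n(r)}E_\theta\left[w\left(\sqrt{nh^{1-q}}\,\{\tilde g_n-g(\theta)\}\right)\right]\geq\int w\,dN(0,V).
\end{align*}
If $w$ is bounded, equality holds for $\tilde g_n=g(\hat\theta_n)$.
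\end{theorem}

The last theorem describes the exponents. Taking a Schur complement in $i\omega-H_h$ gives
\begin{align}
\label{def-Pi}\Pi_h(\omega):=|\det(i\omega+\tilde a)|^2\det\{f(\omega)+\Sigma_h\}=(-1)^{d_1+d_2}\det\Sigma_h\det(i\omega-H_h),
\end{align}
so $\Pi_h$ is a polynomial in $\omega$. The Cauchy--Binet formula, applied to the block row $(G(i\omega),hG_1,\dots,h^{d_1+1}G_{d_1+1})$, shows that
\begin{align*}
\Pi_h(\omega)=\sum_{l\in\mathcal L}h^{2l}p_l(\omega),
\end{align*}
where $\mathcal L$ is a finite set of integers and the $p_l$ are nonzero polynomials which are nonnegative on $\R$. Let $\mathcal A$ consist of $0$, $1$ and the break points in $(0,1)$ of the piecewise linear function
\begin{align*}
\alpha\mapsto\max_{l\in\mathcal L}(\alpha\deg p_l-2l).
\end{align*}
For $\alpha\in\mathcal A$, define $\Gamma_h^\alpha$ by restricting the integral (\ref{def-Gamma}) to $h^{-\alpha}\leq|\omega|\leq2h^{-\alpha}$.

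\begin{theorem}\label{thm3}
(1) Let $\theta^*\in\Theta$, and assume [A1] and [A2]. Then $\kappa=0$ if and only if $p_{\min\mathcal L}$ has no real zero. In this case
\begin{align*}
\Gamma_h\asymp\sum_{\alpha\in\mathcal A}\Gamma_h^\alpha\qquad(h\to0),
\end{align*}
and for each fixed $u$ with $\partial_uf_{\theta^*}\not\equiv0$ there are $\alpha\in\mathcal A$ and $q\in\mathbb Z+\alpha\mathbb Z$ such that $u'\Gamma_hu\asymp h^{-q}$.\\
(2) For every rational $q>0$ there is a model with $m=1$, $d_2=2$, $d_3=0$ and $\sigma=O$ which satisfies [A1]--[A3], and in which $\kappa=0$ and $\Gamma_h\asymp h^{-q}$ for every $\theta^*\in\Theta$.
\end{theorem}

The drift coefficient of an observed scalar Ornstein--Uhlenbeck process has $q=0$. Hence the exponents which occur in Theorem \ref{thm2} are exactly the nonnegative rational numbers.

\begin{remark}
(1) Analyticity, stationarity and the exceptional set are the price of allowing degeneracy. In the nondegenerate case, \citet{Kurisaki} needs none of them for the asymptotic normality of his estimators.\\
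(2) Condition [A4] prevents the sampled spectral density from having dips of width $O(1/n)$. Such dips lead to non-normal limits already for moving averages \citep{DD}, and we do not treat that regime.
\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec-1}
From now on $h$ is small and $\lambda=h\omega\in[-\pi,\pi]$. The covariances of the data are $E_\theta[\xi_{j+1}\xi_1']=(2\pi)^{-1}\int e^{ij\lambda}\varphi_\theta(\lambda)d\lambda$, where
\begin{align}
\label{def-phi}\varphi_\theta(\lambda)=h^{-1}Jf_{\theta,h}(\omega)J^\dagger,\qquad J=\diag((1-e^{-i\lambda})I_{d_2},I_{d_3}).
\end{align}
By the Markov property, the covariance at lag $j\geq1$ has the form $K_1e^{-(j-1)ha}K_2$. The matrices $K_1$ and $K_2$ and the covariance at lag zero are analytic in $(\theta,h)$ near $\overline\Theta\times[0,1]$. Summing the geometric series, we obtain $\varphi_\theta\leq Ch^{-1}I$ and
\begin{align*}
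\varphi_\theta=N_\theta/Q_\theta,\qquad Q_\theta(\lambda)=|\det(I-e^{-i\lambda}e^{-ha(\theta)})|^2.
\end{align*}
Here $N_\theta$ is a Hermitian trigonometric polynomial of degree at most $d_1$, whose coefficients are real matrices analytic in $(\theta,h)$.

The matrix $I-e^{-i\lambda}e^{-ha}$ equals $(1-e^{-i\lambda})I+O(h)$, and its inverse is $O(1/h)$ by stability. So its singular values are $\asymp h+|\lambda|$. The $\theta$-derivatives of $e^{-ha}$ are $O(h)$. Therefore, uniformly on $\overline\Theta$,
\begin{align}
\label{Q-bound}Q_\theta\asymp(h+|\lambda|)^{2d_1},\qquad|\partial_\theta\log Q_\theta|+|\partial_\theta^2\log Q_\theta|\leq\frac{Ch}{h+|\lambda|}.
\end{align}

The first lemma shows that sampling acts as an observation noise with covariance $\Sigma_h$.

\begin{lemma}\label{alias}
There is $h_0\in(0,1]$ such that, uniformly in $\theta\in\overline\Theta$, $h\leq h_0$ and $0<|\omega|\leq\pi/h$,
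\begin{align}
\label{al1}&f_{\theta,h}(\omega)-f_\theta(\omega)\asymp\Sigma_h\geq C^{-1}h^{2d_1+2}I,\\
\label{al2}&\varphi_\theta(\lambda)\geq C^{-1}h^{2d_1+3}I,\\
\label{al3}&\det\varphi_\theta(\lambda)\asymp h^{2d_2-d}(1+|\omega|)^{-2d_1}\Pi_h(\omega),
\end{align}
where $\Sigma_h$ and $\Pi_h$ are evaluated at $\theta$. In particular, $\Pi_h$ has no real zero.
\end{lemma}
\begin{proof}
We can write $G_\theta(1/y)=\det(I+ya)^{-1}\sum_{j=1}^{d_1+1}F_jy^j$. The sequence $(h^jF_j)_{j\leq d_1+1}$ is obtained from $(h^jG_j)_{j\leq d_1+1}$ by a triangular transformation with unit diagonal and bounded scalar coefficients. Hence
\begin{align*}
\sum_jh^{2j}|v^\dagger F_j|^2\asymp v^\dagger\Sigma_hv\qquad(v\in\mathbb C^d).
\end{align*}
Put $y_k=1/\{i(\lambda+2\pi k)\}$. The Hermitian form $(x_j)\mapsto\sum_{k\neq0}|\sum_jx_jy_k^j|^2$ on $\mathbb C^{d_1+1}$ is positive definite and continuous in $\lambda\in[-\pi,\pi]$. Also $|\det(I+hy_ka)|\asymp1$ for $k\neq0$ and small $h$. Thus
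\begin{align*}
\sum_{k\neq0}|v^\dagger G_\theta(i\omega_k)|^2\asymp\sum_{k\neq0}\Bigl|\sum_jh^jv^\dagger F_jy_k^j\Bigr|^2\asymp v^\dagger\Sigma_hv.
\end{align*}

Split $v=(v_1,v_2)$ according to $Y$ and $Z$. If $v^\dagger G_j=0$ for all $j\leq d_1+1$, then $v^\dagger G_\theta\equiv0$. The residue at $s=0$ and [A2] give $v_1=0$, and then [A2] gives $v_2=0$. By compactness $\sum_{j\leq d_1+1}G_jG_j'\geq C^{-1}I$, which completes (\ref{al1}).

By [A2] there is $\omega_0>0$ such that $h|v_1|\leq C(|v^\dagger JG_\theta(i\omega)|+|v_2|)$ for $|\omega|\leq\omega_0$. For $|\omega|>\omega_0$ we have $h|v_1|\leq C|J^\dagger v|$. In both cases
\begin{align*}
h^2|v|^2\leq C\left(|v^\dagger JG_\theta(i\omega)|^2+|J^\dagger v|^2\right),
\end{align*}
and (\ref{al2}) follows from (\ref{def-phi}) and (\ref{al1}). Taking determinants in $f_{\theta,h}\asymp f_\theta+\Sigma_h$ gives (\ref{al3}). Finally, $\Pi_h(\omega)>0$ for $\omega\neq0$ by definition, and $\Pi_h(0)>0$ by (\ref{al2}), (\ref{al3}) and continuity.
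\end{proof}

We write $\varphi,N,Q$ for the functions at $\theta^*$. For a Hermitian matrix function $\psi$ we put
\begin{align*}
\|\psi\|^2=\frac1{4\pi h}\int_{-\pi}^\pi|\varphi^{-1/2}\psi\varphi^{-1/2}|^2d\lambda,\qquad
\|\psi\|_\infty=\sup_\lambda|\varphi^{-1/2}\psi\varphi^{-1/2}|.
\end{align*}
Then $D_n(\theta)=\sqrt{t_n}\|\varphi_\theta-\varphi\|$ and $u'\Gamma_hu=\|\partial_u\varphi\|^2$.

Let $\mathcal R$ be the set of functions $P/(Q_{\theta_1}Q_{\theta_2}Q_{\theta_3})$, where $\theta_1,\theta_2,\theta_3\in\overline\Theta$ and $P$ is a Hermitian trigonometric polynomial of degree at most $3d_1$ with real coefficients. It contains $\varphi_\theta-\varphi_\vartheta$ and $\varphi_\theta-\varphi-\partial_u\varphi$ for all $\theta,\vartheta$ and $u$.

We call a positive function $w$ on $[-\pi,\pi]$ \emph{tempered} if
\begin{align*}
w(\lambda_1)\leq C(1+h^{-1-\kappa}|\lambda_1-\lambda_2|)^Cw(\lambda_2).
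\end{align*}
Products and quotients of tempered functions are tempered. Each $Q_\theta$ is tempered by (\ref{Q-bound}). By (\ref{def-kappa}) and (\ref{def-Pi}), the roots of $\Pi_h$ are at distance at least $C^{-1}h^\kappa$ from $\R$. Factorizing $\Pi_h$ in (\ref{al3}), we see that $\det\varphi$ is tempered.

The Remez inequality states that $\sup_{\mathcal I}|P|\leq(C|\mathcal I|/|A|)^{2k}\sup_A|P|$ for a trigonometric polynomial $P$ of degree $k$ and a measurable subset $A$ of an interval $\mathcal I$ \citep{Nazarov}. Let $F=P/w$, where $P\geq0$ has bounded degree and $w$ is tempered, and let $\mathcal I_0\subset\mathcal I\subset[-\pi,\pi]$ be intervals. Taking for $A$ the part of $\mathcal I_0$ where $P$ is at most twice its mean on $\mathcal I_0$, we get
\begin{align}
\label{remez}\sup_{\mathcal I}F\leq C\left\{\frac{|\mathcal I|}{|\mathcal I_0|}\left(1+h^{-1-\kappa}|\mathcal I|\right)\right\}^C\frac1{|\mathcal I_0|}\int_{\mathcal I_0}Fd\lambda.
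\end{align}

\begin{lemma}\label{sup}
For $\psi\in\mathcal R$, we have $\|\psi\|_\infty\leq Ch^{-\kappa/2}\|\psi\|$.
\end{lemma}
\begin{proof}
By Cramer's rule, $\Tr[(\varphi^{-1}\psi)^2]$ is a nonnegative trigonometric polynomial of bounded degree divided by the tempered function $(Q^{d-1}Q_{\theta_1}Q_{\theta_2}Q_{\theta_3}\det\varphi)^2$. Apply (\ref{remez}) with $\mathcal I=\mathcal I_0$ of length $h^{1+\kappa}$.
\end{proof}

Let $T_n(\psi)$ be the block Toeplitz matrix with blocks $(2\pi)^{-1}\int e^{i(j-k)\lambda}\psi\,d\lambda$, $1\leq j,k\leq n$. We set
\begin{align*}
B(\psi)=T_n(\varphi)^{-1/2}T_n(\psi)T_n(\varphi)^{-1/2},\qquad B_\theta=B(\varphi_\theta-\varphi),\qquad\varepsilon_n=(t_nh^\kappa)^{-1/2}.
\end{align*}
By [A4], $\varepsilon_n\to0$. We take $n$ so large that $\varepsilon_n\leq1$, which implies $h\geq1/n$.

\begin{lemma}\label{toeplitz}
For $\psi\in\mathcal R$ and $x=\sqrt{t_n}\|\psi\|$,
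\begin{align*}
|B(\psi)|_{\op}\leq C\varepsilon_nx,\qquad\left|\tfrac12|B(\psi)|^2-x^2\right|\leq C\varepsilon_n^2x^2.
\end{align*}
\end{lemma}
\begin{proof}
Put $z=e^{-i\lambda}$ and $\chi=\det(I-ze^{-ha})$. By the matrix Fej\'er--Riesz theorem, $N=KK^\dagger$ for a square matrix polynomial $K$ in $z$ of degree at most $d_1$. Let $\Psi=K/\chi$ and $S=\Psi^{-1}\psi(\Psi^\dagger)^{-1}$. Then $\varphi=\Psi\Psi^\dagger$, and $S$ is a rational function of bounded degree with $|S|=|\varphi^{-1/2}\psi\varphi^{-1/2}|$.

Let $\mathcal P\subset L^2([-\pi,\pi],d\lambda/2\pi;\mathbb C^d)$ be the space of the polynomials $v=\sum_{j=1}^nv_jz^j$. The quadratic form of $T_n(\psi)$ is $(2\pi)^{-1}\int v^\dagger\psi v\,d\lambda$. Hence $B(\psi)$ is unitarily equivalent to the compression of multiplication by $S$ to $\Psi^\dagger\mathcal P$. The compression to $\mathcal P$ is $T_n(S)$.

If $y=\sum_{j=d_1+1}^ny_jz^j$, then $\bar\chi y$ and $\Psi^\dagger\bar\chi y=K^\dagger y$ both belong to $\mathcal P$. So $\mathcal P\cap\Psi^\dagger\mathcal P$ has codimension at most $dd_1$ in each of the two spaces. Deleting one row and one column of a matrix changes its squared Frobenius norm by at most twice its squared operator norm. Therefore
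\begin{align*}
|B(\psi)|_{\op}\leq\|\psi\|_\infty,\qquad\left||B(\psi)|^2-|T_n(S)|^2\right|\leq C\|\psi\|_\infty^2.
\end{align*}

Multiplication by $S$ from $\mathcal P$ to $L^2$ has squared Hilbert--Schmidt norm $(n/2\pi)\int|S|^2d\lambda=2x^2$. This exceeds $|T_n(S)|^2$ by the contributions of the output powers $z^j$ with $j\leq0$ and with $j>n$. These two parts are restrictions of Hankel operators with a rational symbol of bounded degree. By Kronecker's theorem they have bounded rank, so they contribute at most $C\|\psi\|_\infty^2$. Finally, $\|\psi\|_\infty\leq C\varepsilon_nx$ by Lemma \ref{sup}.
\end{proof}

The next bound involves neither $n$ nor $h$. This is why no logarithmic factor appears in [A4].

\begin{lemma}\label{inverse}
For every $\theta\in\overline\Theta$, we have $I+B_\theta\geq C^{-1}(1+D_n(\theta))^{-C}I$.
\end{lemma}
\begin{proof}
Put $x=D_n(\theta)$. If $1+x^2\geq n/16$, the claim follows from (\ref{al2}), $\varphi\leq Ch^{-1}I$ and $h\geq1/n$.

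Otherwise let $\ell=16\pi(1+x^2)/n<\pi$ and $S=\varphi^{-1/2}\varphi_\theta\varphi^{-1/2}-I$. Since $\int|S|^2d\lambda=4\pi x^2/n$, each interval of length $\ell$ contains a point where $|S|\leq1/2$. At such a point the function
\begin{align*}
F=\det(I+S)=\frac{\det N_\theta}{Q_\theta^d\det\varphi}
\end{align*}
is at least $2^{-d}$. Fix $\delta\in(0,1)$, and apply (\ref{remez}) with $|\mathcal I_0|=\delta/n$ and $|\mathcal I|=\ell$. As $h^{-1-\kappa}\ell\leq16\pi(1+x^2)$, we find $\eta=C_\delta^{-1}(1+x)^{-C}$ such that $A=\{F<\eta\}$ contains no interval of length $\delta/n$. The function $F$ is rational of bounded degree, so $A$ has a bounded number of components. Thus $|A|\leq C\delta/n$. Since $|S|\leq Cx$ by Lemma \ref{sup},
\begin{align}
\label{offA}\varphi_\theta\geq\eta(1+Cx)^{1-d}\varphi\qquad\text{outside }A.
\end{align}

Now let $v\in\mathcal P$, and let $\mu_1,\dots,\mu_{d_1}$ be the eigenvalues of $e^{-ha}$. Up to a factor of modulus one, each coordinate of $\Psi^\dagger v$ is a polynomial in $\bar z$ of degree less than $n+d_1$ divided by $\prod_j(1-\mu_j\bar z)$. These quotients have the orthonormal Takenaka--Malmquist basis
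\begin{align*}
\frac{\sqrt{1-|\mu_k|^2}}{1-\mu_k\bar z}\prod_{j<k}\frac{\bar z-\bar\mu_j}{1-\mu_j\bar z}\qquad(1\leq k\leq n+d_1),
\end{align*}
where $\mu_k=0$ for $k>d_1$. The squared moduli of these functions sum to at most $n+C/h\leq Cn$. Hence $\sup_\lambda v^\dagger\varphi v\leq Cn\int v^\dagger\varphi v\,d\lambda$. For a sufficiently small fixed $\delta$, the set $A$ therefore carries at most half of $\int v^\dagger\varphi v\,d\lambda$. Integrating (\ref{offA}) over the complement of $A$ proves the lemma.
\end{proof}

Let $\zeta=T_n(\varphi)^{-1/2}(\xi_1',\dots,\xi_n')'$, which is standard normal. Then
\begin{align}
\label{LR}\HH_n(\theta)-\HH_n(\theta^*)=\tfrac12\zeta'\{I-(I+B_\theta)^{-1}\}\zeta-\tfrac12\log\det(I+B_\theta).
\end{align}
We equip $\overline\Theta$ with the pseudometric $\rho_n(\theta,\vartheta)=\sqrt{t_n}\|\varphi_\theta-\varphi_\vartheta\|$.

\begin{lemma}\label{chain}
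There are constants $K_0$ and $C_0$ such that the following holds for $r\geq1$, $0<\delta\leq1$ and $k\geq2K_0$.\\
(1) $\Theta_n(r)$ is the union of at most $(Cr/\delta)^{K_0}$ sets of $\rho_n$-diameter at most $\delta$.\\
(2) If $A\subset\Theta_n(r)$ has $\rho_n$-diameter at most $\delta$, then
\begin{align*}
E\Bigl[\sup_{\theta,\vartheta\in A}|\HH_n(\theta)-\HH_n(\vartheta)|^k\Bigr]^{1/k}\leq C_kr^{C_0}\delta^{1/2}.
\end{align*}
\end{lemma}
\begin{proof}
(1) Write $\varphi_\theta-\varphi=(Q/Q_\theta)\psi_\theta$, where $\psi_\theta=(N_\theta Q-NQ_\theta)/Q^2$. The functions $\psi_\theta$ lie in a linear space of bounded dimension. On $\Theta_n(r)$, (\ref{Q-bound}) gives $\sqrt{t_n}\|\psi_\theta\|\leq Cr$ and
\begin{align*}
\rho_n(\theta,\vartheta)\leq C\sqrt{t_n}\|\psi_\theta-\psi_\vartheta\|+Cr|\theta-\vartheta|.
\end{align*}
It remains to cover the product of a Euclidean ball and $\overline\Theta$.

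(2) For $\theta,\vartheta\in\Theta_n(r)$ and $s\in[0,1]$, put $U=B_\vartheta-B_\theta$, $B_s=B_\theta+sU$ and $A_s=(I+B_s)^{-1}$. By Lemma \ref{inverse} and convexity, $|A_s|_{\op}\leq Cr^C$. The derivative of the right side of (\ref{LR}) along $B_s$ is
\begin{align*}
\tfrac12\{\zeta'A_sUA_s\zeta-\Tr(A_sUA_s)\}-\tfrac12\Tr(A_sB_sA_sU).
\end{align*}
The $L^k$ norm of a centered Gaussian quadratic form is at most $C_k$ times the Frobenius norm of its matrix. With Lemma \ref{toeplitz}, this shows that $\HH_n(\theta)-\HH_n(\vartheta)$ has $L^k$ norm at most $C_kr^C\rho_n(\theta,\vartheta)$. By (1) and the chaining inequality in $L^k$ \citep[Corollary 2.2.5]{VW}, the left side of (2) is at most $C_kr^C\int_0^\delta(Cr/\eta)^{K_0/k}d\eta$. This proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
(1) Let $x=D_n(\theta)>0$, and let $\beta_j>-1$ be the eigenvalues of $B_\theta$. By (\ref{LR}),
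\begin{align*}
E\left[e^{\{\HH_n(\theta)-\HH_n(\theta^*)\}/2}\right]=\prod_j\Bigl(1+\frac{\beta_j^2}{4(1+\beta_j)}\Bigr)^{-1/4}\leq\exp\Bigl(-C^{-1}\sum_j\log(1+\beta_j^2)\Bigr).
\end{align*}
For large $n$, Lemma \ref{toeplitz} gives $\sum_j\beta_j^2\geq x^2$ and $\max_j|\beta_j|\leq C\varepsilon_nx$. Since $y^{-1}\log(1+y)$ is decreasing,
\begin{align*}
\sum_j\log(1+\beta_j^2)\geq C^{-1}\varepsilon^{-2}\log(1+\varepsilon^2x^2)\qquad\text{whenever }\varepsilon\geq\varepsilon_n.
\end{align*}
Given $k$, we fix a sufficiently small $\varepsilon$. Markov's inequality then shows that, for all large $n$ and all $\theta$,
\begin{align}
\label{point}P(\HH_n(\theta)-\HH_n(\theta^*)\geq-1)\leq C_kD_n(\theta)^{-k}.
\end{align}

Cover the shell $\{r\leq D_n\leq2r\}$ by at most $Cr^C$ subsets of diameter at most $r^{-2C_0-2}$, and choose a point in each. If $\hat\theta_n$ lies in the shell, then either $\HH_n$ oscillates by more than $1$ on one of the subsets, or the event in (\ref{point}) occurs at one of the chosen points. By Lemma \ref{chain} and (\ref{point}), this has probability at most $C_kr^{C-k}$, where $C$ does not depend on $k$. We take $k$ large and sum over dyadic shells.

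(2) Put $\mathbb G_n(\psi)=\frac12\{\zeta'B(\psi)\zeta-\Tr B(\psi)\}$, whose variance is $\frac12|B(\psi)|^2$. After diagonalization it is a weighted sum of independent centered $\chi_1^2$ variables. By Lemma \ref{toeplitz} and Lyapunov's theorem,
\begin{align}
\label{CLT}\mathbb G_n(\psi_n)\xrightarrow{d}N(0,x^2)\qquad\text{if }\psi_n\in\mathcal R\text{ and }\sqrt{t_n}\|\psi_n\|\to x.
\end{align}
If $D_n(\theta_n)$ is bounded, then $|B_{\theta_n}|$ is bounded and $|B_{\theta_n}|_{\op}\to0$. Expanding (\ref{LR}) in the eigenvalues gives
\begin{align}
\label{expand}\HH_n(\theta_n)-\HH_n(\theta^*)=\mathbb G_n(\varphi_{\theta_n}-\varphi)-\tfrac12D_n(\theta_n)^2+o_P(1),
\end{align}
and the claim follows.
\end{proof}

The passage from pointwise bounds and increments to a large deviation inequality follows the scheme of \citet{IH}, in the polynomial form introduced by \citet{Yoshida}.

\section{Proof of Theorem \ref{thm2}}\label{sec-2}
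In this section, subanalytic means globally subanalytic. We use the following standard facts \citep{DM}.
\begin{description}
\item[(S1)] Semialgebraic functions are subanalytic, and so are functions which are analytic near a compact semialgebraic set, when restricted to that set. A set or function defined from subanalytic ones by a first order formula is subanalytic. From a subanalytic family of nonempty sets one can choose points subanalytically.
\item[(S2)] If a subanalytic subset of $\R^m$ has empty interior, its closure is nowhere dense and null. A bounded subanalytic function of $h$ has a limit as $h\to0$.
\end{description}
We also need the Puiseux theorem with parameters \citep{Pawlucki}, in the following form, which is a consequence of the preparation theorem of \citet{LR}.
\begin{description}
\item[(S3)] Let $U\subset\R^m$ be open and let $F:U\times(0,h_0]\to\R^K$ be subanalytic. Outside a nowhere dense subanalytic set, each point of $U$ is the center of a ball $\mathcal B$ with the following property. For $\theta\in\mathcal B$ and small $h$, either $F\equiv0$ or
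\begin{align*}
F(\theta,h)=h^q\tilde F(\theta,h^{1/k}),
\end{align*}
where $q\in\mathbb Q$, $k\in\mathbb N$, and $\tilde F$ is analytic and nowhere zero near $\overline{\mathcal B}\times\{0\}$.
\end{description}

The integral over $[-\pi,\pi]$ of a quotient of trigonometric polynomials of given degrees, with positive denominator, is a sum of residues. So it is a semialgebraic function of the coefficients. In particular, $\Gamma_h(\theta)$ is subanalytic in $(\theta,h)$.

\begin{lemma}\label{ident}
For $\theta^*$ outside a nowhere dense subanalytic set and for small $h$,
\begin{align*}
|\theta-\theta^*|\leq C\|\varphi_\theta-\varphi\|\quad(\theta\in\overline\Theta),\qquad\Gamma_h\geq C^{-1}I.
\end{align*}
\end{lemma}
\begin{proof}
By [A3] and rationality in $\omega$, the map $\theta\mapsto f_\theta\in L^2[1,2]$ is injective. The Gram matrix of its partial derivatives is analytic in $\theta$. If it were singular everywhere, then on some open set its kernel would contain a nonvanishing smooth vector field. The function $f_\theta$ would be constant along the integral curves, which is impossible. So the Gram matrix is nonsingular outside a nowhere dense subanalytic set.

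At a point $\theta^*$ where it is nonsingular, injectivity and compactness give $|\theta-\theta^*|\leq C\|f_\theta-f_{\theta^*}\|_{L^2[1,2]}$. On $[1,2]$ we have $f_{\theta^*,h}\leq CI$ and $\partial_\theta(f_{\theta,h}-f_\theta)=O(h^2)$. Hence
\begin{align*}
C\|\varphi_\theta-\varphi\|\geq\|f_{\theta,h}-f_{\theta^*,h}\|_{L^2[1,2]}\geq(C^{-1}-Ch^2)|\theta-\theta^*|.
\end{align*}
The bound on $\Gamma_h$ follows by letting $\theta\to\theta^*$.
\end{proof}

The next lemma is the key step. It says that short chords of an analytic family are nearly tangent, even in a norm which varies with $\theta$ and degenerates as $h\to0$. The selection of a family of bad chords is modeled on the wing argument of \citet{Whitney}. We then regard the selected chords as a map close to the identity, and find the tangent vector by taking its logarithm.

\begin{lemma}\label{chord}
Let $F$ be an $\R^K$-valued function which is analytic near $\overline\Theta\times[0,h_0]$, and let $M:\Theta\times(0,h_0]\to GL_K(\R)$ be subanalytic. Put
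\begin{align*}
R(\theta,\vartheta,h)=h+|\vartheta-\theta|+|M(\theta,h)M(\vartheta,h)^{-1}-I|.
\end{align*}
For every $\theta$ outside a nowhere dense subanalytic set and every $\eta>0$, there is $\delta>0$ such that $R(\theta,\vartheta,h)<\delta$ implies
\begin{align}
\label{chord-ineq}\begin{split}
&\min_{u\in\R^m}|M(\theta,h)\{F(\vartheta,h)-F(\theta,h)-\partial_uF(\theta,h)\}|\\
&\qquad\leq\eta|M(\theta,h)\{F(\vartheta,h)-F(\theta,h)\}|.
\end{split}
\end{align}
\end{lemma}
\begin{proof}
Let $\mathcal E_\eta$ be the set of $\theta$ for which no such $\delta$ exists. The sets $\mathcal E_\eta$ and $\bigcup_{\eta>0}\mathcal E_\eta=\bigcup_{j\in\mathbb N}\mathcal E_{1/j}$ are subanalytic. By (S2) it is enough to show that each $\mathcal E_\eta$ has empty interior. Suppose that it contains a ball $\mathcal B$. We shall replace $\mathcal B$ by a smaller ball finitely many times, and take $h$ small.

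\emph{Step 1: selection of bad chords.} Let $R_0(\theta,h)$ be the minimum of $1$ and the infimum of $R(\theta,\vartheta,h)$ over the $\vartheta$ which violate (\ref{chord-ineq}). For $\theta\in\mathcal B$ its lower limit as $h\to0$ is zero, so its limit is zero by (S2). Where $R_0<1$, choose subanalytically a violating point $\vartheta=\tau(\theta,h)$ with $R<2R_0$. Elsewhere put $\tau(\theta,h)=\theta$.

Apply (S3) to $R_0$ and to $\tau-\theta$. After shrinking $\mathcal B$, we find $k\in\mathbb N$ such that, with $t=h^{1/k}$,
\begin{align}
\label{tau}\tau(\theta,h)=\theta+t\tilde\tau(\theta,t),\qquad R(\theta,\tau(\theta,h),h)\leq Ct\qquad(\theta\in\mathcal B),
\end{align}
where $\tilde\tau$ is analytic near $\overline{\mathcal B}\times\{0\}$. Moreover, $\tau(\theta,h)$ violates (\ref{chord-ineq}) for $\theta\in\mathcal B$ and all small $h$.

\emph{Step 2: the difference operator is a contraction.} For a function $\Phi$ of $(\theta,h)$, write $\Phi^\tau(\theta,h)=\Phi(\tau(\theta,h),h)$ and $\mathsf D\Phi=\Phi^\tau-\Phi$. If $\Phi$ is subanalytic and $\R^K$-valued, then
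\begin{align*}
M\mathsf D\Phi=\{M(M^\tau)^{-1}-I\}(M\Phi)^\tau+\mathsf D(M\Phi).
\end{align*}
By (S3), on a smaller ball $M\Phi$ is either zero, or a power of $h$ times a function which is Lipschitz in $\theta$, bounded, and bounded away from zero. With (\ref{tau}), this gives
\begin{align}
\label{contract}|M\mathsf D\Phi|\leq Ct|M\Phi|
\end{align}
on a smaller ball.

Since (\ref{chord-ineq}) is violated, $M\mathsf DF\neq0$. By (S3) we can shrink $\mathcal B$ and fix an integer $l\geq1$ with $t^l|M|\leq C|M\mathsf DF|$. Set
\begin{align*}
\Lambda=\sum_{j=1}^l\frac{(-1)^{j-1}}j\mathsf D^j.
\end{align*}
Applying (\ref{contract}) to $\mathsf DF,\dots,\mathsf D^{l-1}F$, we obtain a ball $\mathcal B$ on which
\begin{align}
\label{Lambda1}|M(\Lambda F-\mathsf DF)|\leq Ct|M\mathsf DF|.
\end{align}

\emph{Step 3: the logarithm is a vector field.} Fix $\theta^0\in\mathcal B$, and let $\mathcal O$ be the ring of germs at $(\theta^0,0)$ of analytic functions of $(\theta,t)$. By (\ref{tau}), $1+\mathsf D$ is a ring homomorphism of $\mathcal O$ which fixes the functions of $t$ alone, and $\mathsf D(t^j\mathcal O)\subset t^{j+1}\mathcal O$. It thus induces a unipotent automorphism of $\mathcal O/t^{l+1}\mathcal O$, whose logarithm is $\Lambda$.

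The logarithm of a unipotent automorphism is a derivation. Indeed, $e^{s\Lambda}$ is multiplicative for $s\in\mathbb N$ and polynomial in $s$, so it is multiplicative for all real $s$, and we can differentiate at $s=0$. Now write
\begin{align*}
F(\theta,t^k)=F(\theta^0,t^k)+\sum_{j=1}^m(\theta_j-\theta_j^0)F_j(\theta,t),
\end{align*}
where the $F_j$ are analytic and $F_j(\theta^0,t)=\partial_{\theta_j}F(\theta^0,t^k)$. We apply $\Lambda$ and evaluate at $\theta^0$. With $u_j=(\Lambda\theta_j)(\theta^0,h)$, this gives
\begin{align*}
\Lambda F(\theta^0,h)=\partial_uF(\theta^0,h)+O(t^{l+1}).
\end{align*}
By the choice of $l$ and (\ref{Lambda1}), we conclude that $|M(\mathsf DF-\partial_uF)|\leq Ct|M\mathsf DF|$ at $\theta^0$. For small $t$, this contradicts the violation of (\ref{chord-ineq}).
\end{proof}

Define $v_h(\theta)=\nabla g(\theta)'\Gamma_h(\theta)^{-1}\nabla g(\theta)$ where this exists and is positive, and $v_h(\theta)=1$ elsewhere. This function is subanalytic. We exclude the zeros of $\nabla g$, the exceptional set of Lemma \ref{ident}, and the exceptional set of (S3) for $v_h$. At every remaining $\theta^*$,
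\begin{align}
\label{v-asymp}v_h(\theta^*)\sim Vh^q,\qquad v_h(\theta)/v_h(\theta^*)\to1\quad\text{as }(\theta,h)\to(\theta^*,0),
\end{align}
with $V>0$ and $q\in\mathbb Q$. Since $\Gamma_h\geq C^{-1}I$, we have $q\geq0$. This proves part (1) of Theorem \ref{thm2}.

Let $u(\theta)\in\R^m$ be the vector for which $\partial_{u(\theta)}\varphi$ is the orthogonal projection of $\varphi_\theta-\varphi$ onto $\{\partial_u\varphi:u\in\R^m\}$ in the norm $\|\cdot\|$. It depends on $h$.

\begin{lemma}\label{flat}
For every $\theta^*$ outside a nowhere dense subanalytic set and every $\eta>0$, there is $\delta>0$ with the following property. If $h\leq\delta$, $\theta\in\overline\Theta$ and $\|\varphi_\theta-\varphi\|\leq\delta h^{\kappa/2}$, then
\begin{align*}
\|\varphi_\theta-\varphi-\partial_{u(\theta)}\varphi\|+v_h^{-1/2}|g(\theta)-g(\theta^*)-\partial_{u(\theta)}g|\leq\eta\|\varphi_\theta-\varphi\|.
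\end{align*}
\end{lemma}
\begin{proof}
Take $F(\theta,h)=(N_\theta,\theta,g(\theta))$. It has values in a fixed finite dimensional space of triples $(P,u,y)$, where $P$ is a Hermitian trigonometric polynomial of degree at most $d_1$ with real coefficients. On this space consider the positive definite quadratic form
\begin{align}
\label{form}\frac1{4\pi h}\int_{-\pi}^\pi\Tr[(N_\theta^{-1}P)^2]d\lambda+|u|^2+\frac{y^2}{v_h(\theta)}.
\end{align}
Write its matrix in a fixed basis as $M(\theta,h)'M(\theta,h)$, where $M$ is upper triangular with positive diagonal. Then $M$ is subanalytic. In addition to the sets already excluded, we exclude the exceptional set of Lemma \ref{chord}.

It suffices to consider a sequence of pairs $(\theta,h)$ with $\theta\neq\theta^*$, $h\to0$ and $h^{-\kappa/2}\|\varphi_\theta-\varphi\|\to0$. Then $\theta\to\theta^*$ by Lemma \ref{ident}. By Lemma \ref{sup} and (\ref{Q-bound}), $N^{-1/2}N_\theta N^{-1/2}\to I$ uniformly in $\lambda$. Together with (\ref{v-asymp}), this shows that the ratio of the forms (\ref{form}) at $\theta$ and at $\theta^*$ tends to $1$ uniformly. Thus $M(\theta^*,h)M(\theta,h)^{-1}$ is the Cholesky factor of a matrix tending to $I$, and hence tends to $I$.

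Write $M=M(\theta^*,h)$. Lemma \ref{chord} and the triangle inequality provide vectors $u$ such that
\begin{align*}
|M\{F(\theta,h)-F(\theta^*,h)-\partial_uF\}|=o(|M\partial_uF|).
\end{align*}
Put $x=\|\partial_u\varphi\|$. We have $|u|\leq Cx$ by Lemma \ref{ident}, and $|\partial_ug|\leq v_h^{1/2}x$ by the Cauchy--Schwarz inequality. Moreover,
\begin{align}
\label{weight}\frac{\partial_uN}Q=\partial_u\varphi+\varphi\,\partial_u\log Q,\qquad\left\|\frac h{h+|\lambda|}\varphi\right\|\leq C.
\end{align}
With (\ref{Q-bound}), these bounds give $|M\partial_uF|\leq Cx$. Therefore
\begin{align*}
\left\|\frac{N_\theta-N-\partial_uN}Q\right\|+|\theta-\theta^*-u|+v_h^{-1/2}|g(\theta)-g(\theta^*)-\partial_ug|=o(x).
\end{align*}

Now we use the identity
\begin{align*}
\varphi_\theta-\varphi=\frac Q{Q_\theta}\,\frac{N_\theta-N}Q+\Bigl(\frac Q{Q_\theta}-1\Bigr)\varphi.
\end{align*}
By (\ref{Q-bound}), $Q/Q_\theta\to1$ uniformly. Since $|\theta-\theta^*|^2=o(x)$, the same bound gives
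\begin{align*}
\frac Q{Q_\theta}-1=-\partial_u\log Q+o(x)\frac h{h+|\lambda|}.
\end{align*}
Hence (\ref{weight}) yields $\|\varphi_\theta-\varphi-\partial_u\varphi\|=o(x)$. It follows that $x\sim\|\varphi_\theta-\varphi\|$ and $\|\partial_{u-u(\theta)}\varphi\|=o(x)$. Since $|\partial_{u-u(\theta)}g|\leq v_h^{1/2}\|\partial_{u-u(\theta)}\varphi\|$, we may replace $u$ by $u(\theta)$.
\end{proof}

Let $\mathcal E$ be the closure of the union of the sets excluded so far. It is nowhere dense and null by (S2). For the rest of the section we fix $\theta^*\notin\mathcal E$ and assume [A4]. We introduce the local coordinate, the normalized score and a unit vector by
\begin{align*}
z_n(\theta)=(t_n\Gamma_h)^{1/2}u(\theta),\quad\Delta_n=(t_n\Gamma_h)^{-1/2}\nabla\HH_n(\theta^*),\quad e_n=(v_h\Gamma_h)^{-1/2}\nabla g(\theta^*).
\end{align*}
The vector $e_n$ converges by (S2).

\begin{proposition}\label{LAN}
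We have $\Delta_n\xrightarrow{d}N(0,I_m)$. Moreover, the following holds for each $r>0$.\\
(1) Uniformly in $\theta\in\Theta_n(r)$,
\begin{align}
\label{LAN1}&\HH_n(\theta)-\HH_n(\theta^*)=z_n(\theta)'\Delta_n-\tfrac12|z_n(\theta)|^2+o_P(1),\\
\label{LAN2}&\sqrt{t_n/v_h}\,\{g(\theta)-g(\theta^*)\}=e_n'z_n(\theta)+o(1).
\end{align}
(2) For large $n$, the set $z_n(\Theta_n(2r))$ contains $\{z\in\R^m:|z|\leq r\}$.
\end{proposition}
\begin{proof}
Since $\partial_u\HH_n(\theta^*)=\mathbb G_n(\partial_u\varphi)$, the convergence of $\Delta_n$ follows from (\ref{CLT}).

(1) On $\Theta_n(r)$ we have $h^{-\kappa/2}\|\varphi_\theta-\varphi\|\leq r\varepsilon_n\to0$. So Lemma \ref{flat} gives (\ref{LAN2}) and, uniformly on $\Theta_n(r)$,
\begin{align}
\label{z-D}\sqrt{t_n}\|\varphi_\theta-\varphi-\partial_{u(\theta)}\varphi\|\to0,\qquad|z_n(\theta)|=(1+o(1))D_n(\theta).
\end{align}
By (\ref{expand}) and Lemma \ref{toeplitz}, (\ref{LAN1}) holds along every deterministic sequence in $\Theta_n(r)$.

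To obtain uniformity, cover $\Theta_n(r)$ by $O(\delta^{-K_0})$ sets of diameter at most $\delta$. By Lemma \ref{chain}, the largest oscillation of $\HH_n$ on these sets has $L^k$ norm $O(\delta^{1/2-K_0/k})$, uniformly in $n$. This tends to zero with $\delta$ if $k>2K_0$. The map $z_n$ is $1$-Lipschitz for $\rho_n$, because it is defined by an orthogonal projection. This proves (\ref{LAN1}).

(2) Let $\mathcal U=\{\theta\in\overline\Theta:D_n(\theta)<2r\}$. By Lemma \ref{ident}, for large $n$ it is open and its closure lies in $\Theta$. By (\ref{z-D}), $|z_n|>r$ on the boundary of $\mathcal U$. By (\ref{z-D}) and Lemma \ref{ident}, $\theta^*$ is the only zero of $z_n$ in $\mathcal U$, and the Jacobian matrix there is $(t_n\Gamma_h)^{1/2}$. Hence the Brouwer degree of $z_n$ on $\mathcal U$ is $1$ at the origin, and therefore at every $z$ with $|z|\leq r$. Each such $z$ is attained.
\end{proof}

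\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Part (1) was proved in (\ref{v-asymp}).

(2) The sequences $D_n(\hat\theta_n)$ and $\Delta_n$ are tight by Theorem \ref{thm1} and Proposition \ref{LAN}. So for large $r$, with probability arbitrarily close to one, $\Theta_n(r)$ contains both $\hat\theta_n$ and a point where $z_n=\Delta_n$. Comparing $\HH_n$ at these two points in (\ref{LAN1}) gives $z_n(\hat\theta_n)=\Delta_n+o_P(1)$. Consequently,
\begin{align}
\label{linear}&\sqrt{t_n/v_h}\,\{g(\hat\theta_n)-g(\theta^*)\}=e_n'\Delta_n+o_P(1),\\
\nonumber&2\{\HH_n(\hat\theta_n)-\HH_n(\theta^*)\}=|\Delta_n|^2+o_P(1).
\end{align}
As $t_n/v_h\sim nh^{1-q}/V$, both limits follow.

Suppose now that $t_nh^\kappa\geq n^\epsilon$, and take $\delta$ from Lemma \ref{flat} with $\eta=1$. If $D_n(\theta)\leq\delta/\varepsilon_n$, that lemma gives $\sqrt{t_n/v_h}\,|g(\theta)-g(\theta^*)|\leq2D_n(\theta)$. Otherwise $D_n(\theta)\geq\delta n^{\epsilon/2}$, and
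\begin{align*}
\sqrt{t_n/v_h}\,|g(\theta)-g(\theta^*)|\leq Cn^{(1+q)/2}\leq CD_n(\theta)^{(1+q)/\epsilon}.
\end{align*}
By Theorem \ref{thm1}, each moment of the left side of (\ref{linear}) is bounded for large $n$. Hence all moments converge.

(3) By Proposition \ref{LAN}, for each $z\in\R^m$ and large $n$ there is $\theta_n(z)\in\Theta_n(2|z|)$ with $z_n(\theta_n(z))=z$. By (\ref{LAN1}), the laws of the data under $\theta_n(z)$ form a locally asymptotically normal family with information $I_m$. By (\ref{LAN2}), the normalized functional converges to $e'z$, where $e=\lim e_n$ is a unit vector. The H\'ajek--Le Cam minimax theorem \citep[Theorem 3.11.5]{VW} bounds the local risk from below by the risk of $e'\Delta$ as an estimator of $e'z$ from $\Delta\sim N(z,I_m)$. Rescaling by $\sqrt V$ gives the stated inequality.

Finally, let $\theta_n\in\Theta_n(r)$. Along a subsequence, $z_n(\theta_n)$ converges to some $z$. By (\ref{LAN1}), the laws under $\theta_n$ are contiguous to those under $\theta^*$, and Le Cam's third lemma gives $\Delta_n\xrightarrow{d}N(z,I_m)$ under $\theta_n$. By (\ref{LAN2}) and (\ref{linear}), $\sqrt{t_n/v_h}\,\{g(\hat\theta_n)-g(\theta_n)\}\xrightarrow{d}N(0,1)$ under $\theta_n$. This proves equality for bounded $w$.
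\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{sec-3}
\begin{proof}[\bf Proof of part (1)]
Let $l_0=\min\mathcal L$. Then $h^{-2l_0}\Pi_h\to p_{l_0}$ locally uniformly on $\mathbb C$. If $p_{l_0}$ has a real zero, a root of $\Pi_h$ converges to it by Hurwitz's theorem, so $\kappa>0$.

Suppose that $p_{l_0}$ has no real zero. Its term dominates for bounded $\omega$, while $p_l(\omega)\asymp|\omega|^{\deg p_l}$ for all $l$ and large $|\omega|$. Hence
\begin{align}
\label{tropical}\Pi_h(\omega)\asymp\max_{l\in\mathcal L}h^{2l}(1+|\omega|)^{\deg p_l}\qquad(\omega\in\R).
\end{align}
The polynomials $y\mapsto\Pi_h(\omega+y)/\Pi_h(\omega)$ are thus uniformly bounded on $[-1,1]$, so their coefficients are bounded. They equal $1$ at $y=0$, and therefore have no zero in a fixed complex disc around the origin. This means $\kappa=0$.

Assume $\kappa=0$, and put $y=(2/h)\sin(h\omega/2)$, so that $y\asymp\omega$ on $[0,\pi/h]$. The integrand of (\ref{def-Gamma}) is even. By Cramer's rule it equals $P/w$, where
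\begin{align*}
P=\sum_kP_k(h)y^{2k}\geq0,\qquad w=(Q^{d+1}\det\varphi)^2.
\end{align*}
The degree of $P$ is bounded, and for fixed $u$ the $P_k$ are analytic at $h=0$. By (\ref{Q-bound}) and (\ref{al3}), $w\asymp h^j(1+\omega)^{4dd_1}\Pi_h(\omega)^2$ for an integer $j$.

Let $\alpha<\alpha'$ be consecutive elements of $\mathcal A$. By (\ref{tropical}), on $[h^{-\alpha},h^{-\alpha'}]$ the function $w$ is comparable to an integer power of $h$ times an even power of $\omega$. Each $\omega^{2k}/w$ is then also comparable to a multiple of an even power of $\omega$. This power is never $\omega^{-1}$, so the integral of $\omega^{2k}/w$ over the interval is at most a constant times the sum of the endpoint values of $\omega^{2k+1}/w$. The intervals $[0,1]$ and $[1/h,\pi/h]$ are controlled by the values at $1$ and $1/h$. Therefore
\begin{align*}
u'\Gamma_hu\leq C\sum_{\alpha\in\mathcal A}\gamma_\alpha,\qquad\gamma_\alpha=\frac{\sum_k|P_k(h)|h^{-\alpha(2k+1)}}{w|_{\omega=h^{-\alpha}}}.
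\end{align*}

On $[h^{-\alpha},2h^{-\alpha}]$, the function $w$ varies by a bounded factor and $\cos1\leq dy/d\omega\leq1$. The equivalence of norms on polynomials of bounded degree, in the variable $h^\alpha y$, gives $u'\Gamma_h^\alpha u\asymp\gamma_\alpha$. The constants do not depend on $u$, and $\Gamma_h^\alpha\leq\Gamma_h$. Hence $\Gamma_h\asymp\sum_\alpha\Gamma_h^\alpha$. For fixed $u$ with $\partial_uf_{\theta^*}\not\equiv0$, the $P_k$ do not all vanish identically, and $\gamma_\alpha$ is comparable to a power of $h$ with exponent in $\mathbb Z+\alpha\mathbb Z$. This proves the last claim.
\end{proof}

\begin{proof}[\bf Proof of part (2)]
Let $2\leq k<j\leq l$ be integers, let $\Theta=(-1/2,1/2)$, and write $L=L(s)=(1+s)^{-1}$. Consider
\begin{align*}
G_\theta(s)=\frac1s\begin{pmatrix}L^{k-1}&0\\L^k+\theta L^j&L^l\end{pmatrix}.
\end{align*}
This is realized by two chains of first order equations, with $d_3=0$, $\sigma=O$, constant $a$ and $b$, and $c$ affine in $\theta$. All eigenvalues of $a$ equal $1$. The matrix $sG_\theta(s)$ is invertible on the imaginary axis, and the off-diagonal entry of $f_\theta$ determines $\theta$. So [A1]--[A3] hold, and $\kappa=0$ by part (1).

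The two rows of $G_\theta$ are $O(s^{-k})$ and $O(s^{-k-1})$ at infinity. The first columns of $G_k$ and $G_{k+1}$ are $(1,0)'$ and $(1-k,1)'$. Hence $\Sigma_h\asymp\diag(h^{2k},h^{2k+2})$.

The integrand of (\ref{def-Gamma}) is bounded for $|\omega|\leq1$. For $1\leq\omega\leq\pi/h$, put
\begin{align*}
\beta=(L+\theta L^{j-k+1})(i\omega),\qquad U=\begin{pmatrix}1&0\\-\beta&1\end{pmatrix}.
\end{align*}
Then $|\beta|\asymp\omega^{-1}$, and $UG_\theta(i\omega)$ is diagonal. By Lemma \ref{alias}, the quadratic form of $Uf_{\theta,h}U^\dagger$ is comparable to
\begin{align*}
\omega^{-2k}|x_1|^2+\omega^{-2l-2}|x_2|^2+h^{2k}|x_1-\bar\beta x_2|^2+h^{2k+2}|x_2|^2.
\end{align*}
Since $h\leq\pi/\omega$, it follows that
\begin{align*}
Uf_{\theta,h}U^\dagger\asymp A:=\diag\left(\omega^{-2k},\ \omega^{-2}(\omega^{-2l}+h^{2k})\right).
\end{align*}

Next we differentiate the series for $f_{\theta,h}$ term by term. Only the lower left entry of $G_\theta$ depends on $\theta$. So the entries of $U(\partial_\theta f_{\theta,h})U^\dagger$ in the positions $(1,1)$, $(2,1)$ and $(2,2)$ are
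\begin{align*}
0,\qquad\omega^{-2}L(i\omega)^jL(-i\omega)^{k-1}+O(h^{j+k+1}),\qquad O(h^{j+k+1}\omega^{-1}).
\end{align*}
After multiplication by $A^{-1/2}$ on both sides, the two error terms become $O(h^{j-k})=O(h)$, and their squares have integral $O(h)$. The main term gives
\begin{align*}
\int_1^{\pi/h}\frac{\omega^{-2j}}{\omega^{-2l}+h^{2k}}d\omega\asymp h^{-(2l-2j+1)k/l},
\end{align*}
as one sees by splitting the integral at $h^{-k/l}$. This tends to infinity, so it is also the order of $\Gamma_h$.

Given a rational $q>0$, choose an integer $r\geq0$ with $2r+1>q$. Choose integers $k\geq2$ and $l$ with $k/l=q/(2r+1)$ and $l-k>r$, and put $j=l-r$. Then $\Gamma_h\asymp h^{-q}$.
\end{proof}

\section{One-parameter examples}\label{sec-ex}
We first compute the efficient variance in the model (\ref{vessel}).

\begin{proposition}
In (\ref{vessel}), let $\overline\Theta$ be a compact interval in $(0,\infty)$, and let $h\to0$ and $nh\to\infty$. For every $\theta^*\in\Theta$,
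\begin{align*}
\sqrt{nh^{1/2}}\,(\hat\theta_n-\theta^*)\xrightarrow{d}N\left(0,\ 16\cdot3^{-5/4}(\theta^*)^{7/4}\right),
\end{align*}
and $\hat\theta_n$ is efficient in the sense of Theorem \ref{thm2} (3).
\end{proposition}
\begin{proof}
With $L=(1+s)^{-1}$,
\begin{align*}
G_\theta(s)=\begin{pmatrix}L/s&\sqrt\theta L^2/s\\L&0\end{pmatrix}.
\end{align*}
Conditions [A1]--[A3] hold, and $p_0=\theta$, so $\kappa=0$. The function $\varphi_\theta$ is affine in $\theta$. Hence the conclusion of Lemma \ref{ident} holds at every $\theta^*$, and that of Lemma \ref{flat} holds with zero error for $g(\theta)=\theta$. The proof of Theorem \ref{thm2} thus applies at every $\theta^*$, once the asymptotics of $\Gamma_h$ are known.

Put $w_k=(1+\omega_k^2)^{-1}$. The only nonzero entry of $\partial_\theta f_{\theta,h}$ is the $(1,1)$ entry $s_h=\sum_k\omega_k^{-2}w_k^2$. The $(1,1)$ entry of $f_{\theta,h}^{-1}$ is $(\theta s_h+r_h)^{-1}$, where
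\begin{align*}
r_h=\min_{x\in\R}\sum_kw_k(\omega_k^{-1}-x)^2=\frac{\sum_{k<l}w_kw_l(\omega_k^{-1}-\omega_l^{-1})^2}{\sum_kw_k}.
\end{align*}
So the integrand of (\ref{def-Gamma}) is $(\theta+r_h/s_h)^{-2}$.

Let $\omega=yh^{-1/2}$ with fixed $y\neq0$. Then $s_h\sim\omega^{-6}$. In $r_h$ the pairs containing the index $0$ dominate, and $r_h\sim\omega^{-2}\sum_{l\neq0}w_l\sim\omega^{-2}h^2/12$. Thus $r_h/s_h\to y^4/12$. For $1\leq\omega\leq\pi/h$ we have $s_h\leq C\omega^{-6}$, and the pair $(-1,0)$ gives $r_h\geq C^{-1}h^2\omega^{-2}$. Hence the integrand is at most $C(1+y^4)^{-2}$. By dominated convergence,
\begin{align*}
h^{1/2}\Gamma_h(\theta)\to\frac1{4\pi}\int_\R\Bigl(\theta+\frac{y^4}{12}\Bigr)^{-2}dy=\frac{3^{5/4}}{16}\theta^{-7/4}.
\end{align*}
This gives $q=1/2$ and the stated variance.
\end{proof}

The second example shows that the exceptional set in Theorem \ref{thm2} is needed even where the information is nonsingular. Let $d_2=0$, $d_3=1$, $\Theta=(-1/2,1/2)$ and $G_\theta=L^2+\theta L$. Then
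\begin{align*}
f_\theta=\{(1+\theta)^2+\theta^2\omega^2\}f_0,\qquad f_0=(1+\omega^2)^{-2}.
\end{align*}
Conditions [A1]--[A3] hold and $\kappa=0$. At $\theta^*=0$ we have $\Gamma_h=2/h$, so the conclusion of Theorem \ref{thm2} would be $\sqrt n\,\hat\theta_n\xrightarrow{d}N(0,1/2)$.

However, $f_{\theta,h}/f_{0,h}=(1+\theta)^2+\theta^2k_h(\omega)$ with $\omega^2\leq k_h(\omega)\leq C(1+\omega^2)$. The function $k_h$ is at least $h^{-2}$ on one interval of length $\asymp1/h$, and at most $h^{-2}/2$ on another. It follows that $D_n(\theta)^2\geq C^{-1}n\theta^4h^{-4}$, and Theorem \ref{thm1} gives $\hat\theta_n=O_P(hn^{-1/4})$. Therefore $\sqrt n\,\hat\theta_n\to0$ in probability if $nh\to\infty$ and $nh^4\to0$. The value $\theta^*=0$ is the only one at which the observed paths are differentiable.

\end{document}
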